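# On reducing HMM learning to mixture learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontorovich, Nadler and Weiss argued that the hard part of learning a parametric-output HMM is fitting a mixture. Their analysis assumes that the true components are recovered and are well conditioned. We study this claim for an arbitrary output family, given only an algorithm that estimates mixture densities. For every fixed number of states, we prove that HMMs are learnable in polynomial time from statistical queries if and only if mixtures are. With conditional samples, the equivalence holds for arbitrary mixture learners, and the reduction is also polynomial in the number of states. Neither result assumes identifiability, separation, full rank or mixing. For arbitrary learners and ordinary samples, the equivalence fails relative to an oracle, already with two states.

## 1 Introduction

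A hidden Markov model (HMM) is a mixture model whose labels follow a Markov chain. Learning HMMs with outputs from a family $\mathcal F$ is therefore at least as hard as learning mixtures from $\mathcal F$. Kontorovich, Nadler and Weiss (2013) argued for a converse. They fit a mixture to the single outputs and then obtain the transition matrix from a convex program.

Their analysis needs accurate estimates of the true components, and its bounds deteriorate as these approach linear dependence. Yet mixtures can often be learned when their components cannot. The uniform distribution on $\{0,1\}^s$, for instance, is a mixture of two product distributions in many ways. A perfect fit to the single outputs may then say nothing about the components that govern the sequence.

We ask whether the ability to estimate mixture *densities* suffices, by itself, to learn the law of an HMM in total variation.

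**Main results.** The answer depends on how the data are accessed.

1. **Statistical queries (Theorem 1).** For every $\mathcal F$ and every fixed $n$, HMMs with $n$ states are learnable at polynomial cost if and only if mixtures with $n$ components are. The reduction returns an $n$-state HMM and can be run on ordinary samples.
2. **Conditional samples (Theorem 2).** If the learner may request continuations of a chosen prefix, then any mixture learner suffices, and the reduction is polynomial in $n$ as well.
3. **Arbitrary learners and ordinary samples (Theorem 3).** Relative to an oracle, there is a family whose two-component mixtures are easy and whose two-state HMMs are hard. Thus no black-box reduction covers this case.

The two positive results place no condition on the transitions, the initial distribution, or the choice of outputs within $\mathcal F$.

**Related work.** Weiss and Nadler (2015) extend decoupling to HMMs in which two states share an output. The spectral methods of Mossel and Roch (2006), Hsu et al. (2012) and Anandkumar et al. (2012) require lower bounds on singular values. Sharan et al. (2017) and Bhaskara et al. (2019) obtain such bounds for certain models with random outputs. Gassiat et al. (2016) prove nonparametric identifiability under rank conditions, and Pham et al. (2026) give separation-dependent rates for maximum likelihood in Gaussian HMMs. We know of no earlier reduction from HMM learning to mixture density estimation for general families.

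Conditional samples for HMMs were introduced by Kakade et al. (2023). Liu and Moitra (2025) learn every HMM, and more generally every low-rank sequence distribution, in this model. Their running time is polynomial in the alphabet size. Theorem 2 replaces the alphabet size by the cost of mixture learning, and so covers continuous and exponentially large output spaces. We borrow two of their ideas: barycentric spanners of prefixes, and projection in relative entropy to control error growth. Other borrowed ideas are credited where they are used.

**Paper outline.** Section 2 defines the learning problems, and Section 3 describes the reductions. Section 4 states their guarantees, and Section 5 gives the counterexample. The proofs are in the Appendix.

## 2 Problem Setup

**Notation.** Densities are taken with respect to a $\sigma$-finite measure on the output space $\mathcal Y$. We write $\|\cdot\|_1$ for the $L_1$, $\ell_1$ and total variation norms, $a^+=\max(a,0)$, and $\psi(g)=\int\psi g$. The family $\mathcal F$ and the space $\mathcal Y$ may depend on a size parameter $s$, such as the dimension.

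**Hidden Markov Model.** An $n$-state HMM over $\mathcal F$ consists of an initial distribution $\nu$, a column-stochastic $n\times n$ matrix $A$, and densities $f_1,\dots,f_n\in\mathcal F$. The chain $X_1,X_2,\dots$ starts from $\nu$ and moves according to $A$. Given the chain, the outputs $Y_t\sim f_{X_t}$ are independent. Let $P_k$ be the density of $(Y_1,\dots,Y_k)$. An *$n$-mixture* is a convex combination of $n$ members of $\mathcal F$.

**The learning problems.** An *$\eta$-approximation* of a density $g$ is a pair of programs:

- a sampler whose law is within $\eta$ of $g$ in $\|\cdot\|_1$;
- a deterministic evaluator $\hat g\ge0$ with $\|\hat g-g\|_1\le\eta$.

A mixture learner returns an $\eta$-approximation of an unknown $n$-mixture with probability at least $1-\beta$. An HMM learner, given a horizon $H$, returns an $\varepsilon$-approximation of $P_H$ with probability at least $1-\beta$.

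The *cost* of a learner bounds its sample size, its running time, and the running times of the programs it produces. Time is counted in operations on real numbers, and the bound is enforced on all inputs. Besides independent samples, we consider two kinds of access.

*Statistical queries* (SQ; Kearns, 1998). The learner submits a program $\psi$ with values in $[0,1]$. It receives the expectation of $\psi$ under the target, up to an adversarial error $\tau$. The cost also bounds $1/\tau$. Such a learner can be run on polynomially many independent samples.

*Conditional samples.* The learner submits a prefix $u\in\mathcal Y^t$ and receives a draw from the conditional density $p_u$ of $(Y_{t+1},\dots,Y_H)$. If $u$ has density zero, the continuation starts from an arbitrary fixed hidden distribution.

## 3 Learning HMMs with a Mixture Learner

### 3.1 Decoupling without recovering the components

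Let $y_{-t}$ denote all coordinates of $y$ except $y_t$. For any function $w$ with values in $[0,1]$, conditional independence gives

$$
\int P_k(y)\,w(y_{-t})\,dy_{-t}
=\sum_{i=1}^n \mathbf E\big[w(Y_{-t})\mathbf 1_{\{X_t=i\}}\big]\,f_i(y_t). \tag{1}
$$

After normalization, the right side is an $n$-mixture. Every such reweighting is therefore a valid input for the mixture learner.

The difficulty is to find polynomially many weights $w$ that expose all relevant dependence. In the SQ model we use products of *the mixture learner's own queries*. With conditional samples we use estimated likelihood ratios of the future.

### 3.2 Learning a finite summary of the outputs

In this subsection and the next, $n$ is fixed and the mixture learner uses statistical queries. Set

$$
\ell=\min(H,2n-1),\qquad
\Gamma=\big(3(2n)^5\big)^{4n\lceil\log_2H\rceil},\qquad
\zeta=\frac{\varepsilon}{6\Gamma},\qquad
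\kappa=\frac{\zeta}{13\ell^2n^{2\ell+1}}.
$$

Note that $\Gamma$ is polynomial in $H$. Write $P=P_\ell$, and let $h=\sum_i\pi_if_i$ be the average of its $\ell$ marginals, so that $\pi_i=\ell^{-1}\sum_t\Pr(X_t=i)$.

**Step 1: collect tests.** Put $\alpha_0=1/(2n)$. For $j=0,\dots,n$, let $\eta_j=\kappa\alpha_j$. Let $\tau_j\le\eta_j$ be a tolerance that suffices for the mixture learner at accuracy $\eta_j$ and failure probability $1/10$. Run the learner on $h$

$$
\big\lceil n\log(9/\tau_j)+\log((2n+2)/\beta)\big\rceil
$$

times, answering its queries to within $\tau_j/2$. Let $\Psi_j$ consist of all these queries and the constant $1$. Let $q_j$ be the bound on $|\Psi_j|$ given by the learner's cost, and set

$$
\alpha_{j+1}=\kappa\,(\tau_j/8q_j)^\ell .
$$

**Step 2: learn slices and quantize.** A *slice* is a function of the form (1), with $k=\ell$ and $w(y_{-t})=\prod_{r\ne t}\psi_r(y_r)$, where each $\psi_r\in\bigcup_j\Psi_j$. We learn $h$ and every slice. We then select $n$ slices that approximately span the others, and round their likelihood ratios to $h$. The rounded values partition $\mathcal Y$ into polynomially many cells $C_1,\dots,C_m$. Lemma 3 gives the details.

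### 3.3 Learning the transition matrix

**Step 3: fit a finite model.** The cells of the outputs form an HMM with an $m\times n$ output matrix $B$. We estimate the law $S$ of its first $\ell$ symbols, and compute an orthonormal basis $U$ of a subspace of dimension at most $n\ell$ that nearly supports $S$ in each coordinate.

We enumerate grid approximations $A',\nu',D,G$ of $A,\nu,U^\top B,B^\top B$. For each guess, we approximately solve the convex program

$$
\min_{B'\text{ column-stochastic}}\ 
\max\big\{\|U^\top B'-D\|_F,\ \lambda_{\max}(B'^\top B'-G)\big\}. \tag{2}
$$

We keep the model $(A',\nu',B')$ that best fits the estimate of $S$.

**Step 4: restore the outputs.** Let $\omega=\zeta/(6\ell m)$, and estimate each mass $h(C)$ to within $\omega$. Call $C$ *heavy* if its estimate is at least $2\omega$. Put $h_C=h\mathbf 1_C/h(C)$ for heavy cells, and $h_C=h$ for the others. Return $(A',\nu')$ together with approximations of the output densities

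$$
f_i'=\sum_C B'_{Ci}\,h_C .
$$

### 3.4 Learning from conditional samples

Now $n$ is part of the input and the mixture learner is arbitrary. Let $\theta=(c\varepsilon/nH)^2$ for a small absolute constant $c$, and let $\delta=\theta^2$.

For each $t$, we select $n$ prefixes $v_{t,1},\dots,v_{t,n}$ of length $t$. A vector $x\in\mathbb R^n$ represents the function $V_tx=\sum_kx_kp_{v_{t,k}}$ of the future. Training also produces the following objects (Lemma 7):

- a nonnegative $M\times n$ matrix $R_t$, such that $R_tx$ is a sampled version of $V_tx$;
- an approximation $\hat g_t$ of the average next-output density of the selected prefixes;
- a matrix function $T_t(y)$ with $(V_tx)(y,\cdot)\approx V_{t+1}T_t(y)x$.

Call $x$ *admissible at time $t$* if $\|x\|_\infty\le2$ and $R_tx$ is within $6\delta$ in $\ell_1$ of a probability vector. Let $\mathcal K_t$ be the compact convex set of all probability vectors that arise in this way.

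The learned model starts from $x=e_1$. In state $x$ at time $t$, it computes

$$
q(y)=\big(R_{t+1}T_t(y)x\big)^++\frac{16n^2\theta\,\hat g_t(y)}{M}\,\mathbf 1,
\qquad a(y)=\|q(y)\|_1, \tag{3}
$$

and predicts the density $a$ for the next output. After seeing $y$, it minimizes

$$
\mathrm{KL}\big(w\,\|\,q(y)/a(y)\big)\quad\text{over }w\in\mathcal K_{t+1} \tag{4}
$$

deterministically, to additive error $\delta^2/2$. The new state is an admissible vector that witnesses the membership of the computed $w$. If $a(y)=0$, the new state is $e_1$. The learned model makes no further oracle calls.

## 4 Error Analysis

**Statistical queries.** For a fixed number of states, the two learning problems are equivalent.

**Theorem 1.** *Fix $n$ and a family $\mathcal F$. The following are equivalent.*

1. *The $n$-mixtures over $\mathcal F$ are SQ-learnable at cost $\mathrm{poly}(s,1/\eta,1/\beta)$.*
2. *The $n$-state HMMs over $\mathcal F$ are SQ-learnable at cost $\mathrm{poly}(s,H,1/\varepsilon,1/\beta)$.*

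*Given a learner for the first problem, Steps 1–4 solve the second. They query only the first $\ell\le2n-1$ outputs.*

**Remarks.** The degree of the polynomial depends on $n$, and no SQ reduction can be polynomial in $n$. Indeed, mixtures on $\{0,1\}$ are trivial to learn. But an HMM with $O(k)$ states can emit $k$ uniform bits followed by an unknown parity of them, and learning parities has SQ cost $2^{\Omega(k)}$ (Blum et al., 1994; Kearns, 1998).

The returned output densities need not belong to $\mathcal F$. The guarantee concerns the law of the sequence, since the parameters need not be identifiable.

If the chain is geometrically ergodic, each query about its stationary version can be answered by averaging over a fresh stretch of one trajectory. Theorem 1 then applies in the sampling model of Kontorovich et al. (2013), with polynomial dependence on the mixing time.

**Conditional samples.** Here we need neither a fixed $n$ nor an SQ learner.

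**Theorem 2.** *Suppose that $n$-mixtures over $\mathcal F$ can be learned from independent samples, with accuracy and failure probability $\eta$, at cost $\mathcal C(\eta)$. Then every $n$-state HMM over $\mathcal F$ can be learned from conditional samples at cost*

$$
\mathrm{poly}\big(s,n,H,1/\varepsilon,1/\beta,\mathcal C(\eta)\big),
\qquad \eta=\big(\varepsilon\beta/2nH\big)^{O(1)}.
$$

*All exponents are absolute constants. The transition matrix may also vary with time.*

The converse is the case $H=1$. Known mixture learners now give HMM learners.

**Corollary.** *With no assumption on the hidden chain or on the separation of the outputs:*

1. *For fixed $n$, HMMs whose outputs are product distributions on $\{0,1\}^s$ are learnable from independent sequences in polynomial time.*
2. *HMMs with univariate Gaussian outputs are learnable from conditional samples at cost $\mathrm{poly}(n,H,1/\varepsilon,1/\beta)$.*

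For the first part, Feldman et al. (2008) learn mixtures of a fixed number of product distributions in polynomial time. Their algorithm uses the data only to estimate low-order correlations and polynomially bounded log-likelihoods, which are statistical queries. For the second, Chan et al. (2014) learn mixtures of $n$ univariate Gaussians by piecewise polynomials, in time $\mathrm{poly}(n,1/\eta)$. Their success probability can be amplified by repetition and hypothesis selection.

## 5 A Family on Which Decoupling Fails

Let $\mathcal Y=\{0,1\}^s\times\{\pm1\}$, with the uniform probability measure. For each key $k\in\{0,1\}^s$, let $\chi_k:\{0,1\}^s\to\{\pm1\}$ be an independent random function. Put

$$
\sigma_k(x,b)=b\chi_k(x),\qquad \mathcal F=\{1\pm\sigma_k:\ k\in\{0,1\}^s\}.
$$

An oracle offers two operations, for every $s$.

- $\mathrm{Eval}(k,x)$ returns $\chi_k(x)$. Each member of $\mathcal F$ can thus be evaluated and sampled from its parameter.
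- $\mathrm{Test}(y_1,\dots,y_q)$ accepts points with distinct first coordinates. It returns the first two keys $k$ with $|\sum_i\sigma_k(y_i)|\ge s\sqrt q$, or all such keys if there are fewer.

**Theorem 3.** *With probability one, relative to this oracle, the $2$-mixtures over $\mathcal F$ are learnable from samples at polynomial cost, and the $2$-state HMMs are not. Hardness holds for the stationary HMMs with outputs $1\pm\sigma_k$ and*

$$
A=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.
$$

*It holds even if the learner sees trajectories of any polynomial length and has only to approximate $P_2$.*

These HMMs mix rapidly, have well-conditioned transitions, and have outputs with disjoint supports. Their stationary mixture is uniform, so it conceals the components.

## References

- A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. COLT, 2012.
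- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*, 2003.
- E. Breuillard. On the joint spectral radius. arXiv:2103.09089, 2021.
- S. Chan, I. Diakonikolas, R. Servedio and X. Sun. Efficient density estimation via piecewise polynomial approximation. STOC, 2014.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
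- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- É. Gassiat, A. Cleynen and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.*, 2016.
- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- A. Kontorovich, B. Nadler and R. Weiss. On learning parametric-output HMMs. arXiv:1302.6009, 2013.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- A. Liu and A. Moitra. Model stealing for any low-rank language model. STOC, 2025.
- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
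- A. Paz. *Introduction to Probabilistic Automata.* Academic Press, 1971.
- T. Pham, D. Le, A. Rinaldo and N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. NeurIPS, 2017.
- R. Weiss and B. Nadler. Learning parametric-output HMMs with two aliased states. ICML, 2015.

## 6 Appendix

### 6.1 Preliminaries I

Two $n$-state HMMs that agree on $2n-1$ outputs have the same law (Paz, 1971). We need a quantitative form that is independent of the output space, and make no attempt to optimize it. The triangular decomposition below follows an idea of Bochi (2003); see also Breuillard (2021).

**Lemma 1.** *Any two $n$-state HMMs on the same output space satisfy $\|P_H-P'_H\|_1\le\Gamma\|P_\ell-P'_\ell\|_1$.*

*Proof.* We may assume $\ell=2n-1$. Put $N=2n$, $v=(\nu,-\nu')$, and

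$$
W(y)=A\,\mathrm{diag}(f_i(y))\oplus A'\,\mathrm{diag}(f'_i(y)).
$$

Then $P_k-P'_k=\mathbf 1^\top W(y_k)\cdots W(y_1)v$. Its $L_1$ norm $d_k$ is nondecreasing in $k$.

By Auerbach's lemma and the Hahn–Banach theorem, the span of the entries of $W$ has a basis $g_1,\dots,g_p$ of unit vectors in $L_1$, with $p\le N^2$, and biorthogonal functions $|\gamma_a|\le1$. Thus $W=\sum_ag_aB_a$, where $B_a=\int\gamma_aW$ and $\|B_a\|_F^2\le N$. For a word $w\in[p]^k$, put $B_w=B_{w_k}\cdots B_{w_1}$ and $c_w=\mathbf 1^\top B_wv$. Then

$$
\max_{|w|=k}|c_w|\le d_k\le\sum_{|w|=k}|c_w|. \tag{5}
$$

Let $\rho=1/(3N^3)$ and $C_a=\rho B_a$, so that $\sum_a\|C_a\|_F^2\le(3N)^{-2}$. The series $G=\sum_wC_w^\top\mathbf 1\mathbf 1^\top C_w$, over all finite words, converges. It satisfies $\sum_aC_a^\top GC_a\preceq G$, so every $C_a$ preserves $\ker G$.

Use an orthonormal eigenbasis of $G$, with positive eigenvalues $\lambda_1\le\lambda_2\le\cdots$. On the range of $G$, define

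$$
(D_a)_{ij}=\sqrt{\lambda_i/\lambda_j}\,(C_a)_{ij}.
$$

Then $D_aG^{1/2}=G^{1/2}C_a$.

Give a family of matrices $(Z_a)$ the norm $\sup_{\|x\|_2=1}(\sum_a\|Z_ax\|_2^2)^{1/2}$. This norm is submultiplicative when we form all pairwise products of two families. The family $(D_a)$ has norm at most $1$. Its upper triangular parts $(E_a)$, diagonal included, have norm at most $1/(3N)$, because their entries are dominated by those of $C_a$.

Every product of $N$ of the strictly triangular matrices $D_a-E_a$ vanishes. Expanding these products shows that $(D_w)_{|w|=N}$ has norm at most $(1+\frac1{3N})^N-1\le\frac12$. Hence

$$
\sum_{|w|\ge N}\rho^{2|w|}c_w^2
=\sum_{|w|=N}\|D_wG^{1/2}v\|_2^2
\le\frac14\sum_w\rho^{2|w|}c_w^2 .
$$

By (5), the terms with $|w|<N$ sum to at most $2d_\ell^2$. The full sum is therefore at most $4d_\ell^2$, and (5) gives $d_{2\ell}\le(3N^5)^{2N}d_\ell$.

We used only that $W\ge0$ and that $\int W$ is column-stochastic. The same holds when a block of $k$ outputs is treated as one output. Thus $d_{2k\ell}\le(3N^5)^{2N}d_{k\ell}$ for all $k$. Iterate $\lceil\log_2H\rceil$ times. ∎

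### 6.2 Proof of Theorem 1: statistical queries

In this subsection, implicit constants and degrees of polynomials may depend on $n$. The first lemma uses the standard device of running an SQ learner on a reference distribution (Blum et al., 1994; Feldman, 2017).

**Lemma 2.** *With probability at least $1-\beta/2$, the following holds for all $j$. If $g$ is a mixture of $f_1,\dots,f_n$ and $|\psi(g-h)|\le\tau_j/4$ for every $\psi\in\Psi_j$, then $\|g-h\|_1\le3\eta_j$.*

*Proof.* Drop the index $j$. Take a $\tau/4$-net of the simplex of weights in $\ell_1$, of size at most $(9/\tau)^n$. Fix a mixture $g'$ from this net with $\|g'-h\|_1>2\eta$.

Suppose every query of a run satisfies $|\psi(g'-h)|\le\tau/2$. Then all its answers are also valid for $g'$. Such a run coincides with a run against an oracle for $g'$ that copies our answers whenever they are valid. Its output cannot approximate both $g'$ and $h$. This event therefore has probability at most $1/5$, conditionally on all earlier runs.

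By a union bound, each such $g'$ is separated from $h$ by more than $\tau/2$ by some test, except with probability $\beta/(2n+2)$. If $g$ is as in the statement, its nearest net point is not so separated. Hence $\|g-h\|_1\le2\eta+\tau/4$. ∎

For a partition of $\mathcal Y$, define the $L_1$ contraction

$$
Kg=\sum_{C:\,h(C)>0}\frac{g(C)}{h(C)}\,h\mathbf 1_C .
$$

It fixes $rh$ whenever $r$ is constant on cells.

**Lemma 3.** *At polynomial cost, and with probability at least $1-\beta/4$, Step 2 finds a partition of polynomial size such that $\|g-Kg\|_1\le\alpha_{n+1}$ for every slice $g$.*

*Proof.* Step 1 has $n+1$ rounds. Hence all $q_j$ and $1/\alpha_j$, and the number of slices, are polynomially bounded.

Let $\gamma>0$. We can learn $h$ and every slice to $L_1$ error $\gamma$. Indeed, a slice of estimated mass below $\gamma/2$ may be replaced by zero. Any other slice is, by (1), a multiple of an $n$-mixture, and a query to that mixture is a ratio of two queries to $P$.

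Let $r_g$ be $\min(\ell,\hat g/\hat h)$, rounded down to a multiple of $\gamma$, with $r_g=0$ where $\hat h=0$. Since $0\le g\le\ell h$,

$$
\|g-r_gh\|_1
\le\|\min(g,\ell h)-\min(\hat g,\ell\hat h)\|_1+\ell\|\hat h-h\|_1+\gamma
\le4\ell\gamma. \tag{6}
$$

The slices lie in a space of dimension at most $n$. By Cramer's rule, a basis of maximal volume chosen among them expresses every slice with coefficients in $[-1,1]$.

Enumerate all $n$-tuples $(g_1,\dots,g_n)$ of slices. For each, use the sampler of $h$ to estimate

$$
\max_g\ \min_c\int\Big|r_g-\sum_kc_kr_{g_k}\Big|\,h
$$

to within $O(\gamma)$, where $c$ ranges over a $\gamma$-grid of $[-1,1]^n$. By (6), the best tuple has value $O(\gamma)$.

Take as cells the level sets of $(r_{g_1},\dots,r_{g_n})$ for that tuple. There are at most $(1+\ell/\gamma)^n$ of them. Every slice is within $O(\gamma)$ of a fixed point of $K$, so $\|g-Kg\|_1=O(\gamma)$. Choose $\gamma$ to be a small multiple of $\alpha_{n+1}$. ∎

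The next lemma is the central step. It shows that preserving the slices preserves the whole joint law.

**Lemma 4.** *On the events of Lemmas 2 and 3, $\|P-K^{\otimes\ell}P\|_1\le\zeta$.*

*Proof.* One of the $n+1$ disjoint intervals $(\alpha_{j+1},\alpha_j]$ contains none of the $n$ weights $\pi_i$. Fix this $j$. Write $\alpha,\eta,\tau,q,\Psi$ for the objects with index $j$, and $\alpha'=\alpha_{j+1}$.

Let $I=\{i:\pi_i>\alpha\}$. Let $P^\circ$ be the part of $P$ contributed by hidden paths that stay in $I$. Then

$$
\|P-P^\circ\|_1\le\ell n\alpha'. \tag{7}
$$

For $c\in\mathbb R^I$, put $Fc=\sum_ic_if_i$, so that $\|Fc\|_1\le\sqrt n\|c\|_2$. Let $(e_a)$ be an orthonormal basis of right singular vectors of the map $c\mapsto(\psi(Fc))_{\psi\in\Psi}$. Put $b_a=Fe_a$. Call $a$ *weak* if its singular value is at most $\tau/8$, and *strong* otherwise.

*Weak directions are small.* Let $a$ be weak. The function $h+\alpha b_a$ is a nonnegative combination of the $f_i$. Its mass is $1+z$, where $|z|\le\alpha\tau/8$ because $1\in\Psi$. Its normalization $g$ satisfies

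$$
g-h=\frac{\alpha b_a-zh}{1+z}.
$$

Thus $|\psi(g-h)|\le\tau/4$ for all $\psi\in\Psi$. Lemma 2 gives $\alpha\|b_a\|_1\le3\eta(1+z)+|z|\le4\eta$. That is, $\|b_a\|_1\le4\kappa$.

*Strong directions can be isolated.* Let $a$ be strong. Its left singular vector, divided by the singular value, defines a linear combination $\chi_a$ of tests with $\chi_a(b_{a'})=\mathbf 1_{\{a=a'\}}$ for all $a'$. The coefficients of $\chi_a$ have $\ell_1$ norm at most $8q/\tau$.

Now fix a coordinate $t$, and expand the other coordinates in this basis:

$$
P^\circ(y)=\sum_{\mathbf a}u_{\mathbf a}(y_t)\prod_{r\ne t}b_{a_r}(y_r).
$$

There are at most $n^\ell$ terms. The tensor of path probabilities has Euclidean norm at most $1$, so $\|u_{\mathbf a}\|_1\le\sqrt n$. Let $K_t$ denote $K$ acting on coordinate $t$.

A term with a weak index contributes at most $8\kappa n^\ell$ to $\|P^\circ-K_tP^\circ\|_1$.

If all indices are strong, then $u_{\mathbf a}$ is the integral of $P^\circ$ against $\prod_{r\ne t}\chi_{a_r}(y_r)$. It is therefore a combination of slices of $P^\circ$, with total absolute coefficient at most $(8q/\tau)^\ell$. By (7) and Lemma 3,

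$$
\|u_{\mathbf a}-Ku_{\mathbf a}\|_1
\le(8q/\tau)^\ell(\alpha_{n+1}+2\ell n\alpha')\le3\ell n\kappa .
$$

Summing the terms and using (7) again gives

$$
\|P-K_tP\|_1\le2\ell n\kappa+n^{2\ell}(8\kappa+3\ell n\kappa)\le\zeta/\ell .
$$

The $K_t$ are contractions, so the claim follows by telescoping over $t$. ∎

The next lemma enumerates a bounded number of parameters and solves for the rest, in the spirit of Feldman et al. (2008).

**Lemma 5.** *At polynomial cost, Step 3 finds an $n$-state HMM on the cells whose first $\ell$ symbols have a law $S'$ with $\|S'-S\|_1\le\zeta$.*

*Proof.* We have $S=B^{\otimes\ell}p$, where $p$ is the law of the hidden path. With $m^\ell$ queries, obtain $\hat S$ such that $\|\hat S-S\|_2\le\gamma$.

Let $U$ be an orthonormal basis for the span of the top $n$ left singular vectors of all $\ell$ unfoldings of $\hat S$ into $m\times m^{\ell-1}$ matrices. Each unfolding of $S$ has rank at most $n$. Hence

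$$
\|S-(UU^\top)^{\otimes\ell}S\|_2\le2\ell\gamma. \tag{8}
$$

Use grids of mesh $\gamma$, with $A',\nu'$ stochastic and $G$ symmetric. There are $\gamma^{-O(n^3)}$ guesses. Solve each program (2) to accuracy $\gamma$.

For the guess nearest to the truth, $B$ has objective value $O(\gamma)$. The computed $B'$ and the guessed path law $p'$ therefore satisfy

$$
U^\top B'=U^\top B+O(\gamma),\qquad
B'^\top B'\preceq B^\top B+O(\gamma)I,\qquad
p'=p+O(\gamma).
$$

The first and third relations, with (8), give $\langle S',S\rangle=\|S\|_2^2+O(\gamma)$. Tensor powers preserve the order of positive semidefinite matrices, so

$$
\|S'\|_2^2=p'^\top(B'^\top B')^{\otimes\ell}p'\le\|S\|_2^2+O(\gamma).
$$

Thus $\|S'-S\|_2^2=O(\gamma)$. The candidate nearest to $\hat S$ in Euclidean norm obeys a bound of the same order. Take $\gamma$ to be a small multiple of $\zeta^2/m^\ell$. ∎

*Proof of Theorem 1.* The second statement implies the first by taking $H=1$.

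For the converse, let $L$ be the Markov kernel $C\mapsto h_C$ of Step 4. A cell that is not heavy has $h(C)\le3\omega$. Such a cell appears among the first $\ell$ outputs with probability at most $3\ell m\omega$. Hence $\|L^{\otimes\ell}S-K^{\otimes\ell}P\|_1\le\zeta$.

The HMM $(A',\nu',f')$ has $P'_\ell=L^{\otimes\ell}S'$. Lemmas 4 and 5 give $\|P'_\ell-P_\ell\|_1\le3\zeta$. Lemma 1 then gives $\|P'_H-P_H\|_1\le\varepsilon/2$.

Finally, learn $h$ and estimate the cell masses to a small multiple of $\varepsilon\omega/H$, with failure probability $\beta/4$. Restriction to a cell and rejection sampling give $(\varepsilon/4H)$-approximations of every $h_C$, and hence of every $f'_i$. Simulating the chain and running the forward recursion give a sampler and an evaluator for $P'_H$. Their errors are at most $(1+\varepsilon/4H)^H-1\le\varepsilon/2$. ∎

### 6.3 Preliminaries II

From now on, implicit constants are absolute. Let $g_u$ be the first marginal of $p_u$, which is an $n$-mixture. For each $t$, the functions $p_u$ with $u\in\mathcal Y^t$ lie in a space of dimension at most $n$. At $t=H$, they equal $1$ on a one-point space.

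We use a version of relative entropy that is stable under $L_1$ errors. For $a,b\ge0$, define

$$
j(a,b)=a\log\frac{a+\theta b}{b+\theta a},\qquad j(0,0)=0 .
$$

Put $J(p,q)=\int j(p,q)$, with a sum in place of the integral for vectors. The function $j$ is positively homogeneous, and $|j(a,b)|\le a\log(1/\theta)$. Differentiation shows that it is $1/\theta$-Lipschitz in each argument. Moreover,

$$
a\log\frac a{b+\theta a}\le j(a,b)\le a\log\frac ab+\theta b. \tag{9}
$$

We also use the Pythagorean inequality of Csiszár (1975). Let $r$ be a positive probability vector, and let $w^*$ minimize $\mathrm{KL}(\cdot\|r)$ on a compact convex set of probability vectors. Then every $w$ in the set satisfies

$$
\mathrm{KL}(w\|r)\ge\mathrm{KL}(w\|w^*)+\mathrm{KL}(w^*\|r). \tag{10}
$$

Consider prefixes $u_1,\dots,u_N$ of equal length and positive density. Put

$$
p_i=p_{u_i},\qquad \bar p=\frac1N\sum_ip_i,\qquad \varphi_i^*=\frac{p_i}{N\bar p}.
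$$

**Lemma 6.** *For every $\gamma>0$, a randomized procedure maps a future $z$ to a probability vector $\varphi(z)$ with $\mathbf E_{z\sim\bar p}\,\mathbf E\|\varphi(z)-\varphi^*(z)\|_1\le\gamma$. Each use makes at most $NH$ calls to the mixture learner, with accuracy and failure probability $\eta=\gamma/(6NH)$.*

*Proof.* For every $i$ and $r$, learn $g_{u_iz_{<r}}$ from fresh conditional samples, and evaluate the result at $z_r$. Let $\hat p_i(z)$ be the product of these values over $r$. Normalize $(\hat p_i(z))_i$ to obtain $\varphi(z)$, using the uniform vector if all entries vanish.

For every $z$, all calls succeed except with probability $NH\eta$. Fix $i$. Let $e_r(z_{\le r})$ be the expected absolute error of factor $r$, counted only when its call succeeds. That call does not depend on $z_r$, so $\int e_r\,dz_r\le\eta$. By independence of the calls,

$$
\int\mathbf E\big[\mathbf 1_{\text{success}}|\hat p_i-p_i|\big]
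\le\int\Big[\prod_r\big(g_{u_iz_{<r}}(z_r)+e_r\big)-p_i\Big]
\le(1+\eta)^H-1\le2H\eta .
$$

Pointwise, $N\bar p\,\|\varphi-\varphi^*\|_1\le2\sum_i|\hat p_i-p_i|$. The total error is thus at most $4H\eta+2NH\eta\le\gamma$. ∎

The Gram matrix $G_{ki}=\int\varphi_k^*p_i$ has rank at most $n$. Since $p_i\le N\bar p$, Lemma 6 lets us estimate it to any inverse-polynomial accuracy. The Cauchy–Schwarz inequality gives

$$
\Big\|\sum_ic_ip_i\Big\|_1^2\le N\,c^\top Gc\le N\|c\|_\infty\|Gc\|_1. \tag{11}
$$

### 6.4 Proof of Theorem 2: conditional samples

Call a prefix $u$ of length $t$ *$\gamma$-covered* if $\|p_u-V_t\xi\|_1\le\gamma$ for some $\xi$ with $\|\xi\|_\infty\le2$.

**Lemma 7.** *Within the cost stated in Theorem 2, and with probability at least $1-\beta$, one can construct the objects of Section 3.4 with the following properties, for all $t$.*

*(a) The prefix $(Y_1,\dots,Y_t)$ is $\delta$-covered with probability at least $1-\delta$.*

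*(b) Every row of $R_t$ sums to $n/M$. For each of the three functions $\phi(a,b)=a$, $|a|$, $\theta j(a^+,b^+)$, and for all $\xi,x$,*

$$
\Big|\sum_{r=1}^M\phi\big((R_t\xi)_r,(R_tx)_r\big)-\int\phi(V_t\xi,V_tx)\Big|
\le\delta\big(\|\xi\|_\infty+\|x\|_\infty\big).
$$

*(c) For $t<H$, the function $\hat g_t$ and its sampler form a $\delta$-approximation of $\bar g_t=\frac1n\sum_ig_{v_{t,i}}$. The entries of $T_t(y)$ are at most $2n\hat g_t(y)$ in absolute value, and*

$$
\int\big\|(V_tx)(y,\cdot)-V_{t+1}T_t(y)x\big\|_1\,dy\le\delta\|x\|_\infty .
$$

*Proof.* We work at an accuracy $\gamma=\delta^2/\mathrm{poly}(n)$, and divide the failure probability among the polynomially many estimation steps.

*Selecting prefixes.* At time $0$, all selected prefixes are empty. Given those at time $t$, define a law $\mu$ on prefixes of length $t+1$. With probability $1/2$, draw a prefix from the HMM. Otherwise choose $i$ uniformly, and extend $v_{t,i}$ by one conditional sample.

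Draw $N$ prefixes from $\mu$. Estimate their Gram matrix, and truncate the estimate to rank $n$. This at most doubles its Frobenius error.

Given finitely many vectors spanning a space of dimension at most $n$, the algorithm of Awerbuch and Kleinberg (2008) finds, in polynomial time, at most $n$ of them that express all the others with coefficients in $[-2,2]$. Apply it to the columns of the truncated estimate. The corresponding prefixes, repeated if necessary, are the $v_{t+1,k}$. If the Gram estimate has error $\gamma^2/\mathrm{poly}(N)$, then (11) shows that all $N$ sampled prefixes are $\gamma$-covered.

Coverage depends only on the selected prefixes, so the compression argument of Littlestone and Warmuth (1986) applies. The probability that some $n$ sample points cover the sample, but leave $\mu$-mass more than $\gamma$ uncovered, is at most $N^n(1-\gamma)^{N-n}$. A polynomial $N$ makes this small enough.

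Thus a prefix from the HMM is uncovered with probability at most $2\gamma$, which proves (a). Also, a random extension of any one $v_{t,i}$ is uncovered with probability at most $2n\gamma$.

*Constructing $R_t$.* Apply Lemma 6 to the $n$ selected prefixes. Draw $z_1,\dots,z_M$ from their average $\bar p$, and set $(R_t)_{rk}=n\varphi_k(z_r)/M$.

First suppose that $\varphi=\varphi^*$. By homogeneity, it suffices to treat $\xi,x\in[-1,1]^n$. The sum in (b) is then an empirical mean of $\phi(V_t\xi/\bar p,V_tx/\bar p)$, whose expectation is the integral in (b). These functions are bounded by $2n$, and are $n$-Lipschitz in each of $\xi$ and $x$ for $\|\cdot\|_\infty$. Hoeffding's inequality on a net gives uniform error $\delta/2$ with polynomial $M$.

Replacing $\varphi^*$ by $\varphi$ changes the sum by at most $\|\xi\|_\infty+\|x\|_\infty$ times the entrywise $\ell_1$ change in $R_t$. Lemma 6 and Markov's inequality make that change at most $\delta/2$. This proves (b).

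*Constructing $T_t$.* Learn the $n$-mixture $\bar g_t$ to accuracy $\gamma$. Let $\varphi$ and $G$ refer to the selected prefixes at time $t+1$, with accuracy $\gamma$ in Lemma 6. Let $\hat G$ estimate $G$ entrywise to within $\gamma$.

Fix $i$, write $v=v_{t,i}$, and define

$$
m_k(y)=\int p_v(y,z)\,\mathbf E\varphi_k(z)\,dz .
$$

As in (1), $m_k$ is *exactly* a multiple of an $n$-mixture, whatever errors $\varphi$ makes. To sample that mixture, draw $(y,z)\sim p_v$ and keep $y$ with probability $\varphi_k(z)$, using a fresh run of the procedure each time. The mixture learner thus gives $\hat m_k$ with $\|\hat m_k-m_k\|_1\le\gamma$. If the estimated mass is below $\gamma/2$, we take $\hat m_k=0$.

Define column $i$ of $T_t(y)$ as a solution $c(y)$ of the linear program

$$
\min\ \|\hat Gc-\hat m(y)\|_1\quad\text{subject to}\quad\|c\|_\infty\le2n\hat g_t(y).
$$

For comparison, let $c^*(y)=g_v(y)\xi(y)$, where $\xi(y)$ witnesses that $vy$ is $\gamma$-covered and is zero if there is no witness. Then $\|c^*(y)\|_\infty\le2g_v(y)\le2n\bar g_t(y)$, and

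$$
\int\|p_v(y,\cdot)-V_{t+1}c^*(y)\|_1\,dy\le3n\gamma. \tag{12}
$$

We have $(Gc^*)_k=\int\varphi_k^*\,V_{t+1}c^*$ and $|V_{t+1}c^*(y)|\le2ng_v(y)\bar p$. Hence (12) and Lemma 6 give $\int\|Gc^*-m\|_1\le5n\gamma$.

Clipping $c^*$ to the feasible box changes each coordinate by at most $2n\gamma$ in $L_1(dy)$. Comparing $c$ with this feasible point, and using the accuracies of $\hat G$ and $\hat m$, gives

$$
\int\|G(c-c^*)\|_1\,dy\le\mathrm{poly}(n)\,\gamma .
$$

Also $\int\|c-c^*\|_\infty\,dy=O(n)$. By (11) and Cauchy–Schwarz in $y$,

$$
\int\|V_{t+1}(c-c^*)\|_1\,dy\le\mathrm{poly}(n)\sqrt\gamma .
$$

Adding (12) and summing over columns proves (c).

The mixture learner is called to depth at most two. None of the required accuracies depends on its cost. This gives the stated cost bound. ∎

*Proof of Theorem 2.* Assume the conclusions of Lemma 7, and recall that $\delta=\theta^2$.

*Admissible vectors.* Suppose $u$ is $\delta$-covered, with witness $\xi$. By (b), both the sum and the $\ell_1$ norm of $R_t\xi$ are within $3\delta$ of $1$. Let $w_u$ be the normalization of $(R_t\xi)^+$. Then

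$$
\|w_u-R_t\xi\|_1\le6\delta,\qquad w_u\in\mathcal K_t,\qquad \|w_u\|_\infty\le4n/M. \tag{13}
$$

In particular, $e_1$ is admissible at every time.

For any admissible $x$, (b) gives $\|(V_tx)^+\|_1=1+O(\delta)$, and (c) gives $\|T_t(y)x\|_\infty\le4n^2\hat g_t(y)$. Applying (b) and (c) to (3), we obtain

$$
\int a=1+O(n^2\theta),\qquad a\le5n^3\hat g_t. \tag{14}
$$

*A potential.* Let $x_u$ be the state of the learned model after reading $u\in\mathcal Y^t$, and let $a_u$ be its prediction. Define

$$
\Phi(u)=J\big(p_u,(V_tx_u)^+\big).
$$

Then $|\Phi|\le\log(1/\theta)$. The potential is $0$ at the empty prefix, and is $O(\delta/\theta)=O(\theta)$ in absolute value at time $H$.

Fix $u$ of length $t<H$. Abbreviate $g=g_u$, $a=a_u$ and $x=x_u$. Call $y$ *good* if $uy$ is $\delta$-covered and $0<g(y)\le4n\hat g_t(y)$. Let $b(u)$ be the $g$-mass of the other points.

If $u$ is $\delta$-covered, then $\|(g-2n\hat g_t)^+\|_1\le3n\delta$. The set $\{g>4n\hat g_t\}$ then has $g$-mass at most $6n\delta$. Together with (a), this gives $\mathbf E\,b(Y_1,\dots,Y_t)\le8n\delta$.

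*One step.* We have

$$
\Phi(u)=\int J\big(g(y)p_{uy},\,(V_tx)(y,\cdot)^+\big)\,dy .
$$

Points that are not good contribute at least $-b(u)\log(1/\theta)$. At good points, replace the integrand by

$$
J\big(g(y)w_{uy},\,(R_{t+1}T_t(y)x)^+\big).
$$

By coverage, (c), (b), (13) and the Lipschitz property of $j$, this changes the integral by $O(n^2\delta/\theta)=O(n^2\theta)$.

At a good point, every entry of $\theta g(y)w_{uy}$ is at most $16n^2\theta\hat g_t(y)/M$. This is the term added in (3). Let $w^*$ be the exact minimizer in (4). The left inequality of (9), followed by (10), gives

$$
\begin{aligned}
J\big(g(y)w_{uy},(R_{t+1}T_t(y)x)^+\big)
&\ge g(y)\log\frac{g(y)}{a(y)}+g(y)\,\mathrm{KL}\Big(w_{uy}\Big\|\frac{q(y)}{a(y)}\Big)\\
&\ge g(y)\log\frac{g(y)}{a(y)}+g(y)\,\mathrm{KL}(w_{uy}\|w^*).
\end{aligned}
$$

By (10) and Pinsker's inequality, the computed minimizer is within $\delta$ of $w^*$. Hence $\|w^*-R_{t+1}x_{uy}\|_1\le7\delta$. The right inequality of (9), with (13), (b) and coverage, now gives

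$$
\mathrm{KL}(w_{uy}\|w^*)\ge J(w_{uy},w^*)-\theta\ge\Phi(uy)-O(\theta).
$$

Finally, $g\log(g/a)\ge2(g-\sqrt{ga})$. By (14),

$$
\int_{\text{good}}g\log\frac ga\ge\int(\sqrt g-\sqrt a)^2-2b(u)-O(n^2\theta).
$$

Combining these estimates yields

$$
\Phi(u)\ge\int(\sqrt{g_u}-\sqrt{a_u})^2+\int g_u(y)\Phi(uy)\,dy
-O(n^2\theta)-2b(u)\big(1+\log(1/\theta)\big).
$$

*Conclusion.* Take expectations over prefixes of the true HMM, and sum over $t$. The potential telescopes, so

$$
\sum_t\mathbf E\int(\sqrt{g_u}-\sqrt{a_u})^2=O(Hn^2\theta).
$$

Let $Q$ be the process with conditional densities $a_u/\int a_u$. Replacing one conditional density at a time, and using Cauchy–Schwarz and (14), gives

$$
\|P_H-Q\|_1\le\sum_t\mathbf E\Big\|g_u-\frac{a_u}{\int a_u}\Big\|_1=O(Hn\sqrt\theta).
$$

The evaluator multiplies the $H$ predictions. By (14), it is within $O(Hn^2\theta)$ of $Q$.

To sample the next output, draw $y$ from the sampler for $\bar g_t$ and accept it with probability $a_u(y)/(5n^3\hat g_t(y))$, taken as zero if $\hat g_t(y)=0$. The accepted point has law within $O(n^3\delta)$ of $a_u/\int a_u$. Stopping after $O(n^3\log(1/\delta))$ trials adds error $O(\delta)$.

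For a small enough constant $c$ in the definition of $\theta$, both programs have error at most $\varepsilon$. No step used that the transition matrix is constant in time. ∎

### 6.5 Proof of Theorem 3: the oracle separation

*Mixtures are easy.* By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $|\int\sigma_k\sigma_{k'}|\le2^{-s/3}$ for all large $s$ and all $k\ne k'$.

If $s$ is bounded, or if $1/(\eta\beta)>2^{s/10}$, a histogram has polynomial cost. Otherwise, draw $q=\lceil(10s/\eta)^2\rceil$ samples. The target is $1+\sum_kc_k\sigma_k$, with at most two nonzero coefficients and $\sum_k|c_k|\le1$.

With probability at least $1-\beta$, two events hold. The samples have distinct first coordinates. Also, by Hoeffding's inequality and a union bound over keys, the empirical mean $\hat c_k$ of every $\sigma_k$ is within $s/(2\sqrt q)$ of $c_k$.

On these events, Test returns only keys with $c_k\ne0$, and every omitted key has $|c_k|\le3s/(2\sqrt q)$. Form $1+\sum\hat c_k\sigma_k$ over the returned keys, and clip it to $[0,2]$. This evaluator has error at most $3\eta/10$. Rejection sampling gives a sampler with error at most $\eta$.

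*HMMs are hard.* Fix a learner of polynomial cost, and fix the oracle at all sizes other than $s$. Choose $k$ uniformly. Run the learner on the corresponding HMM, and then run its evaluator on a fresh uniform pair $(y,y')$. The correct value is

$$
P_2(y,y')=1+\tfrac12\sigma_k(y)\sigma_k(y').
$$

Call it a *miss* if the evaluator errs by at least $1/2$.

Compare this with an ideal experiment. There the data and the correct value are generated from a random function $\chi^*$ that is independent of the oracle. Replacing $\chi_k$ by $\chi^*$ inside the oracle produces the real experiment. The two runs coincide unless, in the ideal run, one of the following happens:

1. The key $k$ is passed to Eval or returned by Test.
2. The function $\chi^*$ meets the threshold on the input of some call to Test.

The ideal run is independent of $k$, so the first event has probability at most $\mathrm{poly}(s)2^{-s}$.

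For the second event, we may assume that the first coordinates of the data and of the fresh pair are all distinct. This fails with probability at most $\mathrm{poly}(s)2^{-s}$. Write the hidden states as signs $X_t$. The observed labels $X_t\chi^*(x_t)$ are independent of these signs. Given everything the ideal run sees, the signs therefore retain their Markov law. The values of $\chi^*$ outside the data are independent uniform signs, which we regard as trajectories of length one.

The sum tested for $\chi^*$ is a fixed $\pm1$ combination of $q$ distinct such signs. Write $X_t=X_{t-1}/2+\xi_t$, with $X_t=\xi_t$ at the start of a trajectory. The $\xi_t$ are martingale differences bounded by $3/2$. The tested sum equals $\sum_ta_t\xi_t$ with $\|a\|_2\le2\sqrt q$. By Azuma's inequality, it reaches $s\sqrt q$ in absolute value with probability at most $2e^{-s^2/18}$. The two runs thus coincide with probability $1-o(1)$.

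In the ideal run, the correct value is uniform on $\{1/2,3/2\}$ given the evaluator's answer. So the real experiment has a miss with probability at least $1/2-o(1)$.

Say that the learner *succeeds at size $s$* if, for every $k$, it attains error $1/20$ with probability at least $9/10$. For an oracle on which it succeeds, Markov's inequality bounds the miss probability by $1/5$. Hence, for all large $s$, it succeeds with probability at most $2/3$ over the size-$s$ functions. This holds whatever the oracle is at the other sizes.

Let $E$ be the event that the learner succeeds at every size. Given the oracle at sizes below $s$, the conditional probability of $E$ is at most $2/3$ for all large $s$. By Lévy's zero–one law, these conditional probabilities converge almost surely to $\mathbf 1_E$. Thus $\Pr(E)=0$. There are only countably many learners, which completes the proof. ∎
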